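# The Quantum Cost of Computing tr(ρO) for Bounded-Norm Observables Is the Fourth Root of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum algorithms end by evaluating $\operatorname{tr}(\rho O)$, where $\rho$ is a $d$-dimensional output state and $O$ is a bounded-norm observable given by its matrix entries. In the worst case, dense dual basis shadows perform this step at cost about $d$, and optimal block encodings of $O$ at cost about $\sqrt d$. We determine its quantum complexity up to logarithmic factors. With superposition queries to the entries, the cost is $\tilde\Theta(d^{1/4})$ when a circuit for $\rho$ is available and $\tilde\Theta(d^{1/3})$ when only copies are available. Our algorithms apply to every mixed state, are gate efficient, and attain the optimal tradeoff between access to the state and access to the observable. For pure states we also find the optimal dependence on the precision: $\tilde\Theta(d^{1/4}\epsilon^{-3/4}+\epsilon^{-1})$ oracle calls when $\operatorname{tr}(O^2)\le1$. The lower bounds hold for all quantum algorithms, even for telling fidelity $0.99$ from $0.01$. They also exclude efficient shadow estimation for observables given by their Pauli coefficients.

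---

*Introduction—*A quantum algorithm such as HHL [1] returns a state $\rho$, from which a number $\operatorname{tr}(\rho O)$ must still be extracted. If $O$ is a bounded-norm (BN) observable, meaning $\operatorname{tr}(O^2)\le\mathrm{poly}(\log d)$, Clifford shadow tomography (Clifford-ST) needs few copies of $\rho$ [2]. Its post-processing, however, may read all $d^2$ entries of $O$.

Wang [3] proposed to count the whole cost of this step and introduced dense dual basis shadow tomography (DDB-ST), which reads a constant number of entries per measurement. The total cost is polylogarithmic for typical states and $\tilde O(d)$ in the worst case. That work asks how far the efficient class of states can be enlarged, and whether observables with exponentially many Pauli terms can be handled. Behind both questions lies a more basic one: how fast can a quantum computer evaluate $\operatorname{tr}(\rho O)$ by any method?

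The best general bound known to us comes from querying the entries in superposition to build a circuit for $O$. A pure target state can be prepared with $O(\sqrt d)$ amplitude queries [4]. Low obtained $d^{1/2+o(1)}$ for general matrices [5], and the optimal $O(\sqrt d)$ was reached recently [6,7]. The search lower bound prevents further progress along this route.

In this work, we show that estimating an observable is quadratically cheaper than implementing it, and that no further polynomial saving is possible. Table I summarizes the results.

| Method | Access to $\rho$ | Access to entries | Worst-case cost |
|---|---|---|---|
| Clifford-ST [2] | copies | classical | $\tilde O(d^2)$ |
| DDB-ST [3] | copies | classical | $\tilde O(d)$ |
| Block encoding [6,7] | copies or circuit | quantum | $\tilde O(\sqrt d)$ |
| Theorems 1 and 2 | copies | quantum | $\tilde\Theta(d^{1/3})$ |
| Theorems 1 and 2 | circuit | quantum | $\tilde\Theta(d^{1/4})$ |

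TABLE I. Uses of the state plus queries to a BN observable, at constant precision.

*Access model—*After rescaling $O$ and the precision $\epsilon$, we assume $\operatorname{tr}(O^2)\le1$. A *query* is the unitary $|j,k,y\rangle\mapsto|j,k,y\oplus O_{jk}\rangle$. It is available whenever a classical circuit computes the entries.

In the *copy model* we receive copies of $\rho$. In the *circuit model* we receive a black-box circuit $U$ such that $U|0\rangle$ purifies $\rho$. A *call* is a controlled use of $U$, its inverse, or their complex conjugates. The *cost* is the number of queries plus the number of copies or calls. Algorithms succeed with probability at least $2/3$, and tildes hide factors polynomial in $\log(d/\epsilon)$.

*Interference with adaptive reference states—*DDB-ST interferes each basis state with a uniformly random partner. This works well when the distribution $p_j=\rho_{jj}$ is nearly flat. We draw the partner from a reference state adapted to both $\rho$ and $O$.

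Fix a threshold $1/K$. Indices with $p_j\gtrsim1/K$ can be recognized from $K$ copies or $\sqrt K$ calls. Lighter indices are expensive to recognize from $\rho$. However, those that matter are revealed by a few columns of $O$, selected by measuring $\rho$. The reference probabilities for these indices can be capped at $1/K$, which lowers the preparation cost from $\sqrt d$ to $\sqrt{d/K}$.

**Theorem 1 (Performance guarantee).** *There is $P=\mathrm{poly}(\log d,1/\epsilon)$ such that, for every $1\le K\le d$, every state $\rho$ and every Hermitian $O$ with $\operatorname{tr}(O^2)\le1$, one can estimate $\operatorname{tr}(\rho O)$ to error $\epsilon$ using $\sqrt{d/K}\,P$ queries together with either*

- *$KP$ copies of $\rho$, or*
- *$\sqrt K\,P$ calls to $U$ and $U^\dagger$.*

*The number of other gates exceeds the cost by at most a factor $P$.*

The choices $K=d^{1/3}$ and $K=d^{1/2}$ give the upper bounds in Table I. All proofs appear in the Supplemental Material.

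*Limitations of all quantum algorithms—*Both tradeoffs are optimal already for fidelity estimation, where $O=|\phi\rangle\langle\phi|$. We allow queries to the amplitudes of $\phi$, four of which simulate a query to $O$.

**Theorem 2 (Optimality).** *For every $0<\delta<1/2$ there is $c>0$ with the following property. Suppose an algorithm distinguishes $|\langle\phi|\psi\rangle|^2\ge1-\delta$ from $|\langle\phi|\psi\rangle|^2\le\delta$ for unit vectors $\phi,\psi\in\mathbb R^d$, using $Q\ge1$ queries to the amplitudes of $\phi$.*

- *If it uses $N\ge2$ copies of $\psi$, then $Q^2N\log N\ge cd$.*
- *If it makes $T\ge2$ calls to a circuit for $\psi$, then $Q^2T^2\log T\ge cd$.*

The algorithm may measure collectively and may interleave its resources in any order. In the hard instances, $\phi$ and $\psi$ lie essentially on the same hidden set of about $K$ indices. We replace the copies of $\psi$ by a product of coherent states and purify the random input. A small rotation at each site then carries the high-fidelity ensemble almost exactly to the low-fidelity one. Each query commutes with this rotation up to $O(\sqrt{K/d})$.

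*Dependence on the precision—*For pure outputs we determine the cost as a joint function of $d$ and $\epsilon$.

**Theorem 3 (Optimal precision).** *Let $d\ge2$ and $0<\epsilon\le1/10$. In the circuit model with $U|0\rangle=|\psi\rangle$, the worst-case cost of estimating $\langle\psi|O|\psi\rangle$ to error $\epsilon$, over Hermitian $O$ with $\operatorname{tr}(O^2)\le1$, is*
$$\tilde\Theta\big(d^{1/4}\epsilon^{-3/4}+\epsilon^{-1}\big).$$

The first term is smaller than the $d^{1/4}/\epsilon$ that sequential amplitude estimation would suggest. The intuition is that amplitude estimation can be parallelized [8], while $m$ amplitudes of one state can be examined for about $\sqrt m$ times the price of one [9]. Our proof constructs a solution of the adversary bound for unitary oracles [10].

*Complexity comparison—*Block encoding followed by amplitude estimation costs $\tilde O(\sqrt d/\epsilon)$. Theorem 3 improves both exponents in the dimension-dependent term. For BN observables at inverse-polylogarithmic precision, Theorem 1 gives an eighth-power speedup over direct evaluation from $d^2$ entries. The worst-case speedup in Ref. [3] is quadratic.

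The closest lower bounds concern approximate counting from a subset state and a membership oracle [11,12]. At constant precision they reach $d^{1/5}$ with a circuit and $d^{1/4}$ with copies. We obtain larger exponents for our problem by using nonuniform amplitudes, chosen by moment matching as in support-size estimation [13]. We also borrow purified oracles from Zhandry [14] and the simulation of reflections by copies from Refs. [15,16]. Theorem 1 uses the quantum-walk encoding of a matrix [17] and a form of column sampling inspired by Ref. [18].

*Applications beyond matrix entries—*Theorem 2 answers the Pauli question of Ref. [3]: polynomial sample complexity and polynomial post-processing cannot hold together.

**Corollary 1.** *Let $O$ be a traceless $n$-qubit observable with $\operatorname{tr}(O^2)\le1$, given by a quantum oracle for its Pauli coefficients. Estimating $\operatorname{tr}(\rho O)$ to error $1/4$ has worst-case cost $\tilde\Omega(2^{n/6})$ in the copy model and $\tilde\Omega(2^{n/8})$ in the circuit model.*

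There are two further consequences. Almost all pure states can be certified efficiently from amplitude queries [19], and Theorem 2 shows that no protocol with constant tolerance does so for all states. Also, classical sample-and-query access to $\psi$ gives $\langle\psi|O|\psi\rangle$ in $O(\epsilon^{-2})$ steps by importance sampling [20]. For this task, such access is exponentially stronger than a preparation circuit.

*Conclusion and discussion—*We have determined the worst-case quantum advantage for evaluating $\operatorname{tr}(\rho O)$ from the entries of a BN observable. Unlike shadow protocols, our algorithms need coherent access to $O$ while the state is available. Our lower bounds are black-box bounds, so they leave room for structured or preprocessed observables.

Two questions remain. First, Theorem 3 counts oracle uses and employs the conjugate circuit, and we do not know a gate-efficient version. Second, the polynomial in $1/\epsilon$ in Theorem 1 has high degree, and the optimal dependence on the precision for mixed states is open.

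---

# Supplemental Material

## I. Proof of Theorem 1: estimation with reference states

We round the real and imaginary parts of each entry toward zero to $O(\log(d/\epsilon))$ bits. This preserves the hypotheses and changes the answer by at most $\epsilon/10$. Errors in rotations and in uniform amplitude amplification can be made negligible at logarithmic cost, so we omit them.

We may assume $K=4^L$. Put $\tau=1/K$ and $\delta=c_0\epsilon^2$ for a small constant $c_0$. The letter $P$ denotes any polynomial in $\log d$ and $1/\epsilon$. In probabilities and expectations, $j$ and $k$ are independent samples from $p_j=\rho_{jj}$. Define
$$x_{jk}=\frac{|O_{jk}|^2}{p_jp_k},\qquad\text{so that}\qquad \mathbb E\,x_{jk}\le1 .$$

A circuit *loads* a vector $a$ if it maps $|0\rangle|0\rangle$ to $|0\rangle\sum_ja(j)|j\rangle$ plus terms whose first register is orthogonal to $|0\rangle$.

### A. The estimator

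**Definition.** A *reference* consists of a probability distribution $h_\ell(j)$ over $O(\log d)$ labels $\ell$ for each $j$, numbers $q_\ell(j)\ge0$, and a number $1\le Z\le P$. Its vectors are $a_\ell(j)=h_\ell(j)\sqrt{q_\ell(j)/Z}$. Its *defect* is
$$\beta=\Pr\big[x_{jk}\ge\delta\ \text{ and }\ q_\ell(j)<\delta p_j\big],\qquad \ell\sim h(j).$$

**Lemma S1.** *Given a reference, $\operatorname{tr}(\rho O)$ can be estimated to error $2\sqrt\delta+\sqrt{\delta+2\beta}$ with probability $0.99$. This takes $P$ copies, queries, loadings of the $a_\ell$ and coherent evaluations of the $q_\ell$.*

*Proof.* For labels $\ell,\ell'$ let
$$f_{jk}=\delta^{3/2}O_{jk}\big/\sqrt{q_\ell(j)q_{\ell'}(k)}$$
if this is defined and has modulus at most one. In that case we call the entry *kept*. Otherwise let $f_{jk}=0$.

On input $|k\rangle$, load $a_\ell$ in a second register and multiply the amplitude by $f_{jk}$ using an ancilla rotation. Then swap the registers and apply the inverse loader of $a_{\ell'}$ to the second one. The block with all ancillas in $|0\rangle$ is the matrix
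$$M^{\ell\ell'}_{jk}=a_\ell(j)f_{jk}a_{\ell'}(k).$$
A Hadamard test on one copy therefore gives a sign with mean $\operatorname{Re}\operatorname{tr}(\rho M^{\ell\ell'})$. Moreover,
$$Z\delta^{-3/2}\sum_{\ell,\ell'}M^{\ell\ell'}_{jk}=O_{jk}\pi_{jk},$$
where $\pi_{jk}$ is the probability that the entry is kept for independent $\ell\sim h(j)$ and $\ell'\sim h(k)$. With $P$ tests we estimate the expectation of this matrix to error $\sqrt\delta$.

An entry is kept if $x_{jk}\le1/\delta$, $q_\ell(j)\ge\delta p_j$ and $q_{\ell'}(k)\ge\delta p_k$. Markov's inequality and the symmetry of $x_{jk}$ give
$$\mathbb E\big[\mathbf 1\{x_{jk}\ge\delta\}(1-\pi_{jk})\big]\le\delta+2\beta .$$
Since $|\rho_{kj}|\le\sqrt{p_jp_k}$, the bias is at most $\mathbb E[\sqrt{x_{jk}}(1-\pi_{jk})]$. Splitting at $x_{jk}=\delta$ and applying Cauchy–Schwarz bounds this by $\sqrt\delta+\sqrt{\delta+2\beta}$. ∎

### B. A reference for the light indices

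**Lemma S2.** *Let $m=\lceil1/\delta\rceil$. From $m$ copies and $\sqrt{d\tau}\,P$ queries one can construct a function $q$ with values in $[0,\tau]$, computable with $O(m)$ queries, such that $\sum_jq(j)\le4m/\delta$ with probability at least $1-\delta$, and*
$$\Pr\big[x_{jk}\ge\delta\ \text{ and }\ q(j)<\min(\tau,\delta p_j)\big]\le4\delta. \tag{S1}$$
*The probability in (S1) includes the randomness of the construction.*

*Proof.* Measure the copies to obtain $k_1,\dots,k_m\sim p$. For each $i$ and each power of two $\lambda\in[1,2d/\delta]$, consider
$$S_i(\lambda)=\sum_j\min\big(\tau,\lambda|O_{jk_i}|^2\big).$$
A uniform superposition and $O(1)$ queries produce an event of probability $S_i(\lambda)/(d\tau)$. Amplitude estimation [21] thus gives a test with $O(\sqrt{d\tau})$ queries that accepts if $S_i(\lambda)\le2/\delta$ and rejects if $S_i(\lambda)\ge4/\delta$. By repetition, all tests are correct except with probability $\delta$.

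Let $\lambda_i$ be the largest accepted value, or zero if there is none, and set
$$q(j)=\max_i\min\big(\tau,\lambda_i|O_{jk_i}|^2\big).$$
If the tests are correct, then $\sum_jq(j)\le4m/\delta$.

Call $k$ *good* if $p_k\ge\delta/d$ and $\sum_j|O_{jk}|^2\le p_k/\delta$. A sample from $p$ fails to be good with probability at most $2\delta$. If $k_i$ is good, the power of two in $[1/p_{k_i},2/p_{k_i})$ is accepted, so $\lambda_i\ge1/p_{k_i}$.

For fixed $j$, let $E_j$ be the set of good $k$ with $x_{jk}\ge\delta$. If some $k_i$ lies in $E_j$, then
$$q(j)\ge\min(\tau,p_jx_{jk_i})\ge\min(\tau,\delta p_j).$$
By exchangeability, the probability that $k\in E_j$ while no $k_i$ lies in $E_j$ is at most $1/(m+1)\le\delta$. Adding the three failure probabilities proves (S1). ∎

Set $Z=16m/\delta$. The vector $\sqrt{q/(d\tau)}$ is loaded with $O(m)$ queries. Uniform amplitude amplification [22] multiplies a loaded vector by a known factor $\Gamma>1$ with $O(\Gamma\log(\Gamma/\eta))$ uses and relative error $\eta$, provided the result has norm at most $1/2$. A factor $\Gamma\le1$ needs only a rotation. Taking $\Gamma=\sqrt{d\tau/Z}$, we load $\sqrt{q/Z}$ with $\sqrt{d/K}\,P$ queries and gates.

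### C. Heavy indices in the copy model

Measure $K$ further copies, and let $\hat p$ be the empirical distribution. Give each observed index the label $0$, with $q_0=\hat p$. Give every other index the label $1$, with $q_1=q$. Loading the explicit $K$-sparse vector $a_0$ and testing membership in its support take $KP$ gates. The latter test also turns the loader of $\sqrt{q/Z}$ into one for $a_1$.

Suppose $x_{jk}\ge\delta$ and the event in (S1) does not occur. If $\delta p_j\le\tau$, the label of $j$ satisfies $q_\ell(j)\ge\delta p_j$, because observed indices have $\hat p_j\ge\tau$. If $\delta p_j>\tau$, Chebyshev's inequality gives
$$\Pr[\hat p_j<p_j/2]\le4/(Kp_j)<4\delta .$$
Hence the expected defect is at most $8\delta$.

### D. Heavy indices in the circuit model

Let $\Psi=U|0\rangle$, $\Pi_j=|j\rangle\langle j|\otimes I$ and $\sin\theta_j=\sqrt{p_j}$. The Grover iterate $G_j=(2|\Psi\rangle\langle\Psi|-I)(I-2\Pi_j)$ takes two calls, even when controlled on $j$. It satisfies
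$$\langle\Psi|G_j^t|\Psi\rangle=\cos2t\theta_j,\qquad \langle\Psi|G_j^{-t}\Pi_j|\Psi\rangle=\sin\theta_j\,\sin\big((2t+1)\theta_j\big).$$

By the first identity, coherently averaging $t=0$ and $t=M$ multiplies a loaded vector entrywise by $\cos^2M\theta_j$.

To use the second, prepare $\sum_j|j\rangle\Pi_j|\Psi\rangle$ by copying the index, and apply $G_j^{-t}$ followed by $U^\dagger$. Coherently averaging over $0\le t<M$ loads the vector with entries $M^{-1}\sin^2M\theta_j$. Each of these two operations takes $O(M)$ calls.

Define
$$h_\ell(j)=\sin^2(2^\ell\theta_j)\prod_{i=0}^{\ell-1}\cos^2(2^i\theta_j),\quad q_\ell=4^{-\ell}\qquad(0\le\ell<L),$$
$$h_L(j)=\prod_{i=0}^{L-1}\cos^2(2^i\theta_j),\quad q_L=q .$$
The two operations load every $a_\ell$ with $O(2^L)=O(\sqrt K)$ calls. The weights telescope, so they sum to one, and for $p_j>0$,
$$\sum_{\ell'\ge\ell}h_{\ell'}(j)=\prod_{i<\ell}\cos^2(2^i\theta_j)=\frac{\sin^2(2^\ell\theta_j)}{4^\ell p_j}\le\frac{4^{-\ell}}{p_j}.$$
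Thus $\Pr_\ell[4^{-\ell}<\delta p_j]\le\delta$. Together with (S1), this bounds the expected defect by $5\delta$.

In both models, Markov's inequality gives $\beta=O(\delta)$ with probability $0.99$. Lemma S1 then yields error $O(\sqrt\delta)$, which is at most $\epsilon/2$ for small $c_0$. This proves Theorem 1. ∎

## II. Proof of Theorem 2: lower bounds from a local rotation

Here $\delta$ is the constant in Theorem 2, and $\kappa=\delta/10$. Implied constants may depend on $\delta$.

### A. Matching moments

**Lemma S3.** *Let $J\ge2$ be even and $M=2J/\kappa$. There is a finitely supported real random variable $w$ with*
$$|w|\le M,\qquad \mathbb Ew\ge1-2\kappa,\qquad \mathbb Ew^2=1,\qquad \mathbb Ew^4\le1+2M,$$
*and $\mathbb Ew^r=0$ for every odd $r$ with $3\le r\le J+1$.*

*Proof.* Let $x_1,\dots,x_J$ be the zeros of $T_J(x/M)$, where $T_J$ is the Chebyshev polynomial. They satisfy $|x_i|\ge M\sin(\pi/2J)\ge M/J\ge2$. Since $T_J$ is even,
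$$\sum_ix_i^{-2}=-\frac{T_J''(0)}{M^2T_J(0)}=\frac{J^2}{M^2}.$$
Lagrange interpolation gives $F(1)=\sum_ic_iF(x_i)$ for polynomials of degree below $J$, where
$$c_i=\frac{M\,T_J(1/M)}{T_J'(x_i/M)(1-x_i)}.$$
We have $|T_J'|\ge J$ at the zeros. Hence $|c_i|\le2M/(J|x_i|)$, which gives $\sum_i|c_i|/|x_i|\le\kappa$ and $\sum_i|c_ix_i|\le2M$.

Place mass $1$ at the point $1$, and mass $|c_i||x_i|^{-3}$ at $-\operatorname{sgn}(c_i)|x_i|$. Let $m_r$ denote the moments of this measure. For odd $3\le r\le J+1$,
$$m_r=1-\sum_ic_ix_i^{r-3}=0 .$$
Also $1\le m_0\le m_2\le1+\kappa$, $m_1\ge1-\kappa$ and $m_4\le1+2M$. Normalize the measure and multiply the variable by $\sqrt{m_0/m_2}\le1$. The resulting mean is $m_1/\sqrt{m_0m_2}\ge1-2\kappa$. ∎

### B. Two indistinguishable ensembles

Let $D=\lfloor(d-1)/2\rfloor$. Let $K$ exceed a sufficiently large constant and satisfy $\gamma:=K/D\le1/2$. Take $J$ to be the least even integer above $5\ln K$, and put
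$$\mu=\frac{J}{48M^2}=\Theta(1/\log K).$$

Independently for $j=1,\dots,D$, draw $s_j\in\{0,+1,-1\}$ with probabilities $1-\gamma,\gamma/2,\gamma/2$, and draw $w_j$ from Lemma S3.

- In case $b=1$, set $z_j=s_jw_j$.
- In case $b=0$, multiply this value by an independent uniform sign.

For real $\alpha$, write $|\alpha\rangle_{\rm c}=e^{-\alpha^2/2}\sum_{n\ge0}\alpha^n|n\rangle/\sqrt{n!}$ for the coherent state of one mode.

**Lemma S4.** *If an algorithm receives $\bigotimes_j|\sqrt\mu z_j\rangle_{\rm c}$ and makes $Q$ quantum queries to $s$, its acceptance probabilities in the two cases differ by at most $6Q\sqrt\gamma+6/\sqrt K$.*

*Proof.* **Comparison away from the vacuum.** Let $\sigma_{b,s}$ be the state of one mode conditioned on $s_j=s\in\{\pm1\}$. Then $\sigma_{0,s}=(\sigma_{1,+}+\sigma_{1,-})/2$. The $(m,n)$ entry of $\sigma_{1,s}-\sigma_{0,s}$ vanishes for even $m+n$. For odd $m+n$ it is
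$$s\,\mathbb E\big[e^{-\alpha^2}\alpha^{m+n}\big]/\sqrt{m!\,n!},\qquad\alpha=\sqrt\mu\,w .$$
If $m,n\ge1$, expanding the exponential produces only odd powers of degree at least three. Those of degree at most $J+1$ have mean zero.

The sum of the absolute values of these entries is therefore bounded by the terms of degree above $J$ in
$$g(\alpha)=e^{\alpha^2}\Big(\sum_n\alpha^n/\sqrt{n!}\Big)^2,$$
evaluated at $\alpha_0=\sqrt\mu M=\sqrt{J/48}$. These terms sum to at most $2^{-J}g(2\alpha_0)$. Cauchy–Schwarz gives $g(\alpha)\le2e^{3\alpha^2}$. With $\Pi=I-|0\rangle\langle0|$, we obtain
$$\|\Pi(\sigma_{1,s}-\sigma_{0,s})\Pi\|_1\le2^{1-J}e^{J/4}\le\eta^2,\qquad\eta:=2/K .$$

**Purification.** We use Uhlmann's theorem and the Powers–Størmer inequality in the following form. If two bipartite vectors have reduced operators $A,A'$, a unitary on the purifying system brings them within squared distance $\|\sqrt A-\sqrt{A'}\|_F^2\le\|A-A'\|_1$. The unitary can be chosen real when the vectors are real.

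Applying this to the projections by $\Pi$, choose real purifications $g_{b,s}$ of $\sigma_{b,s}$, with a common finite-dimensional purifying space $\mathcal G$, such that $\|\Pi(g_{1,s}-g_{0,s})\|\le\eta$.

Give each site the environment $\mathcal E=\operatorname{span}\{|\varnothing\rangle\}\oplus\mathcal G_+\oplus\mathcal G_-$, where $\mathcal G_\pm$ are copies of $\mathcal G$. The three summands record $s_j=0,+1,-1$. Placing the purifying part of $g_{b,s}$ in $\mathcal G_s$, define
$$\xi_b=\sqrt{1-\gamma}\,|0\rangle|\varnothing\rangle+\sqrt{\gamma/2}\,(g_{b,+}+g_{b,-})=:\sum_n|n\rangle\, e_{b,n}.$$
Running the algorithm on $\xi_b^{\otimes D}$, with queries controlled on the summands, reproduces case $b$ exactly. We have $e_{b,n}\perp\varnothing$ for $n\ge1$, and
$$\sum_{n\ge1}\|e_{1,n}-e_{0,n}\|^2\le\gamma\eta^2. \tag{S2}$$

The unconditioned state of a mode is the same in both cases. Hence $\langle e_{b,m}|e_{b,n}\rangle$ does not depend on $b$. Put $u=e_{1,0}-e_{0,0}$, so that $u\perp\varnothing$ and $\|u\|\le2\sqrt\gamma$. Equality of the inner products gives $\langle u|e_{1,n}\rangle=\langle e_{0,0}|e_{0,n}-e_{1,n}\rangle$, and therefore
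$$\sum_{n\ge1}\langle u|e_{1,n}\rangle^2\le\gamma\eta^2. \tag{S3}$$

**The rotation.** The vectors $e_{1,0}$ and $e_{0,0}$ have equal norms and agree outside the plane spanned by $\varnothing$ and $u$. Their projections onto this plane have length at least $\sqrt{1-\gamma}$. A rotation $V$ of the plane therefore maps $e_{1,0}$ to $e_{0,0}$, with
$$\|V-I\|\le\sqrt2\|u\|\le3\sqrt\gamma .$$
If $u=0$, take $V=I$.

For $n\ge1$, orthogonality to $\varnothing$ gives $\|(V-I)e_{1,n}\|\le\sqrt2\,|\langle u|e_{1,n}\rangle|$. By (S2) and (S3), $\|V\xi_1-\xi_0\|\le3\sqrt\gamma\,\eta$. Since these are real unit vectors, Bernoulli's inequality yields
$$\|(V\xi_1)^{\otimes D}-\xi_0^{\otimes D}\|\le3\sqrt{D\gamma}\,\eta=6/\sqrt K .$$

Finally, $V^{\otimes D}$ commutes with every operation of the algorithm except the queries. A query is block diagonal in its index $j$, and block $j$ touches only the $j$th environment. Its commutator with $V^{\otimes D}$ thus has norm at most $2\|V-I\|\le6\sqrt\gamma$. Moving $V^{\otimes D}$ to the end of the computation, where it cannot affect the output, changes the state by at most $6Q\sqrt\gamma$. ∎

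### C. Reduction to fidelity estimation

Choose $j^*$ uniformly from $\{D+1,\dots,2D\}$, and set
$$\phi=\frac{\sum_{j=1}^Ds_j|j\rangle}{\sqrt{(1+\kappa)K}}+\sqrt{1-\frac{\|s\|^2}{(1+\kappa)K}}\;|j^*\rangle .$$
The last coefficient is set to zero if the radicand is negative.

By Chebyshev's inequality and Lemma S3, with probability at least $0.99$,
$$\|s\|^2=K+O(\sqrt K),\quad\|z\|^2=K+O(\sqrt{K\log K}),\quad\langle s|z\rangle=bK\,\mathbb Ew+O(\sqrt K).$$
Call such instances *typical*, and put $\zeta=\sqrt{(\log K)/K}$. For typical instances $\phi$ is a unit vector, and
$$\frac{\langle\phi|z\rangle}{\|z\|}=b\omega+O(\zeta),\qquad\omega:=\frac{\mathbb Ew}{\sqrt{1+\kappa}}\in\Big[1-3\kappa,\frac1{\sqrt{1+\kappa}}\Big]. \tag{S4}$$

If the other inputs do not depend on $j^*$, the search hybrid argument [23] shows that erasing the amplitude at $j^*$ changes the average acceptance probability by $O(Q/\sqrt D)$. After erasure, a query to $\phi$ takes two queries to $s$.

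**Copy model.** Let $\psi=z/\|z\|$. By (S4), typical instances satisfy the promise.

The total photon number of $\bigotimes_j|\sqrt\mu z_j\rangle_{\rm c}$ is Poisson with mean $\mu\|z\|^2$. Conditioned on $n$ photons, the state is $\psi^{\otimes n}$ written in the occupation basis. For typical instances we thus obtain at least $\mu K/2$ copies with probability $0.99$.

Choose $K=CN\log N$ with $C$ large, so that $\mu K/2\ge N$. If $K>D/2$, the claimed inequality is immediate. Otherwise the assumed algorithm and Lemma S4 give
$$\tfrac1{10}\le O\big(Q\sqrt{K/D}\big)+6/\sqrt K. \tag{S5}$$
Hence $Q^2N\log N=\Omega(d)$.

**Circuit model.** Let $\chi$ be the unit vector proportional to $z-\sqrt K|0\rangle$, and let $R=I-2|\chi\rangle\langle\chi|$. For typical instances,
$$R|0\rangle=\frac{(\|z\|^2-K)|0\rangle+2\sqrt K\,z}{K+\|z\|^2}=\frac z{\|z\|}+O(\zeta).$$
Since $\omega$ is bounded away from one, there is a real unit vector $\psi$ within $O(\zeta)$ of $R|0\rangle$ with $\langle\phi|\psi\rangle=b\omega$ exactly. Composing $R$ with a plane rotation gives a real orthogonal $U$ with $U|0\rangle=\psi$ and $\|U-R\|=O(\zeta)$. This is the input circuit.

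Replacing all calls by calls to $R$ changes the acceptance probability by $O(T\zeta)$. We then erase $j^*$ as above.

Appending the known mode $|-\sqrt{\mu K}\rangle_{\rm c}$ gives $n\ge\mu K/2$ copies of $\chi$ with probability $0.99$. Following Ref. [15], replace $R$ by $I-2\Pi_{\rm sym}$, where $\Pi_{\rm sym}$ projects its input and these copies onto their symmetric subspace. This acts correctly on $\chi\otimes\chi^{\otimes n}$. For $v\perp\chi$,
$$\|\Pi_{\rm sym}(v\otimes\chi^{\otimes n})\|=\|v\|/\sqrt{n+1}.$$
The same holds with controls and side registers, so the total error is at most $2T/\sqrt{n+1}=O(T\zeta)$.

Choose $K=CT^2\log T$. For large $C$, all the $O(T\zeta)$ errors sum to less than $0.01$. Either $K>D/2$ or (S5) holds, and both imply $Q^2T^2\log T=\Omega(d)$. ∎

**Remark.** Take $T=Q=\lfloor c'(d/\log d)^{1/4}\rfloor$ with $c'$ small and $d$ large. The typical instances form two finite sets of real inputs, with overlaps exactly $\omega\ge1/2$ and exactly $0$. The proof shows that distinguishing these sets has cost $\Omega((d/\log d)^{1/4})$.

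## III. Proof of Theorem 3: optimal dependence on the precision

### A. The adversary bound

Suppose each input $x$ in a finite set is presented by a unitary $W_x$. For a kernel $F(x,y)$, let $\mathsf C(F)$ be the infimum of $\max_x\|\alpha_x\|\cdot\max_y\|\beta_y\|$ over all representations
$$F(x,y)=\langle\alpha_x|(W_x-W_y)\otimes I|\beta_y\rangle .$$
Define $\gamma_2(F)$ in the same way from representations $F(x,y)=\langle\alpha_x|\beta_y\rangle$. Direct sums and tensor products show that $\mathsf C$ is subadditive and that $\mathsf C(FG)\le\mathsf C(F)\gamma_2(G)$ for pointwise products.

**Fact** (Belovs [10]; see also Ref. [12], Secs. 2 and 4). *Let $X,Y$ be finite sets of inputs, and let $\mathbf 1$ be the all-ones kernel on $X\times Y$. The optimal number of controlled uses of $W^{\pm1}$ for distinguishing $X$ from $Y$ with bounded error is $\Theta(\mathsf C(\mathbf 1))$. Moreover, $\mathsf C(\mathbf 1)$ is the maximum of $\|\Gamma\|$ over $X\times Y$ matrices for which the block matrix $(\Gamma_{xy}(W_x-W_y))_{x,y}$ has norm at most one.*

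### B. Upper bound

**Preliminary reductions.** We may assume that $U$ and $O$ are real. Indeed, replace each matrix $A$ by
$$\operatorname{Re}A\otimes I+\operatorname{Im}A\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
This doubles $d$ and $\operatorname{tr}(O^2)$ and preserves the expectation. The new circuit is $U\oplus\bar U$ in a fixed basis. Rescale so that $\operatorname{tr}(O^2)\le1$ again.

We may also restrict to finitely many inputs, by rounding the entries and taking a fine net of circuits. Our bound will not depend on the net, so the algorithm extends to all circuits by continuity.

Write $x=(U,O)$ and $y=(U',O')$, with amplitude vectors $z,z'\in\mathbb R^d$. Put $\Delta=z-z'$ and $f(x)=z^{\mathsf T}Oz$. Let $W_x=U\oplus U^{\mathsf T}\oplus E_O$, where $E_O$ is the entry oracle. Transposition only permutes the summands of $W_x$, so $\mathsf C$ is invariant under exchanging $x$ and $y$.

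Fix $K\ge4$ and $0<\mu\le1$. Let $t=K^{-1/2}$, $L=\lceil\log_2(1/t)\rceil$ and $t_\ell=2^\ell t$. For $a\in[-1,1]$ define
$$r_\ell(a)=\frac{t_\ell^2}{t_\ell^2+a^2}\quad(0\le\ell<L),\qquad r_L(a)=1 .$$

**Step 1: a Gaussian kernel.** Let $\theta_{j\ell}=2\arctan(z_j/t_\ell)$ for $\ell<L$, so that $r_\ell(z_j)=(1+\cos\theta_{j\ell})/2$. Let $\Phi(x)$ be the vector of all $\cos\theta_{j\ell}$ and $\sin\theta_{j\ell}$. Set $G_\nu=e^{-\nu H}$, where
$$H(x,y)=\tfrac12\|\Phi(x)-\Phi(y)\|^2=\sum_{\ell<L}\sum_j\frac{2\Delta_j^2\,r_\ell(z_j)r_\ell(z_j')}{t_\ell^2}. \tag{S6}$$

**Lemma S5.** *Let $0<\nu\le1$ and $0\le\ell\le L$. Suppose that*
$$F(x,y)=\sum_j\Delta_j\,r_\ell(z'_j)\,\langle\alpha_j(x)|\beta(y)\rangle,$$
*where $\sum_j\|\alpha_j(x)\|^2\le1$ and $\|\beta(y)\|\le1$. Then $\mathsf C(G_\nu F)\le\sqrt{2/\nu}$. In addition, $\gamma_2(G_\mu)\le1$ and $\mathsf C(1-G_\mu)=O(K\sqrt\mu)$.*

*Proof.* Let $g$ be a standard Gaussian vector, and put $e_x(g)=e^{i\sqrt\nu\,g\cdot\Phi(x)}$. These are unit vectors in $L^2$ with $G_\nu=\mathbb E[e_x\overline{e_y}]$. This proves the bound on $\gamma_2$.

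For every coordinate $a$, Gaussian integration by parts gives
$$G_\nu\,\Phi_a(y)=\mathbb E\big[(\Phi_a(x)+ig_a/\sqrt\nu)\,e_x\overline{e_y}\big].$$
Thus $G_\nu r_\ell(z_j')=\langle\pi_j(x)|\overline{e_y}\rangle$ for vectors $\pi_j(x)$ that do not depend on $y$ and have norm at most $\sqrt{2/\nu}$. Since $\Delta_j=\langle j|(U-U')|0\rangle$, the vectors
$$\sum_j|j\rangle\otimes\alpha_j(x)\otimes\pi_j(x)\qquad\text{and}\qquad|0\rangle\otimes\beta(y)\otimes\overline{e_y}$$
represent $G_\nu F$ with the stated bound.

In (S6), write $\Delta_j^2=z_j\Delta_j-z'_j\Delta_j$. The two resulting sums are exchanged by $x\leftrightarrow y$. Applying the first claim with $\alpha_j=z_jr_\ell(z_j)$ gives
$$\mathsf C(G_\nu H)\le4\sqrt{2/\nu}\sum_{\ell<L}t_\ell^{-2}=O(K/\sqrt\nu).$$
Now integrate the identity $1-G_\mu=\int_0^\mu G_\nu H\,d\nu$. ∎

**Step 2: interpolating between two amplitudes.** Put $h_\ell=r_\ell-r_{\ell-1}\ge0$ for $1\le\ell\le L$, and define
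$$\lambda(a,a')=\sum_{\ell=1}^Lh_\ell(a)r_\ell(a'),\qquad m(a,a')=a-\lambda(a,a')(a-a').$$
Call a function *short* if it is a sum of $O(L)$ products $A(a)B(a')$ with $|A|,|B|\le1$. We claim that
$$m(a,a')=a\cdot(\text{short}),\qquad m(a,a')=(t+|a'|)\cdot(\text{short}). \tag{S7}$$

The definitions give
$$|a|\,r_\ell(a)\le t_\ell,\qquad1-r_\ell(a)\le|a|/t_\ell,\qquad h_\ell(a)\le\min\big(r_\ell(a),|a|/t_\ell\big).$$
Write $m=(1-\lambda)a+\lambda a'$, and note that $\lambda$ is short. The first part of (S7) follows from
$$\lambda a'=\sum_{\ell\ge1}\big[t_\ell h_\ell(a)\big]\big[a'r_\ell(a')/t_\ell\big],$$
whose brackets are bounded by $|a|$ and $1$. The second follows from
$$(1-\lambda)a=a\,r_0(a)+\sum_{\ell\ge1}\big[a\,h_\ell(a)/t_\ell\big]\big[t_\ell(1-r_\ell(a'))\big].$$
Here the first term is bounded by $t$, and the brackets by $1$ and $|a'|$.

**Step 3: decomposing the difference.** Let $u_j=m(z_j,z'_j)$ and $v_k=m(z'_k,z_k)$, and define
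$$R(x,y)=f(x)-\sum_{j,k:\ O_{jk}=O'_{jk}}O_{jk}u_jv_k .$$
Exchanging $x$ and $y$ exchanges $u$ and $v$. The matrices are symmetric, so the sum is unchanged. Hence
$$f(x)-f(y)=R(x,y)-R(y,x).$$

The identity $z^{\mathsf T}Oz-u^{\mathsf T}Ov=z^{\mathsf T}O(z-v)+(z-u)^{\mathsf T}Ov$ gives $R=R_1+R_2+R_3$, where
$$R_1=\sum_k\Delta_k\big(1-\lambda(z'_k,z_k)\big)(Oz)_k,$$
$$R_2=\sum_{j,k}\Delta_j\,\lambda(z_j,z'_j)\,O_{jk}v_k,\qquad R_3=\sum_{j,k:\ O_{jk}\ne O'_{jk}}O_{jk}u_jv_k .$$

Since $\|Oz\|\le1$, expanding $\lambda$ writes $R_1$ as a sum of $O(L)$ kernels covered by Lemma S5.

In $R_2$, expand $\lambda$, and expand $v_k$ by the first part of (S7). This gives $O(L^2)$ kernels covered by Lemma S5, with
$$\alpha_j(x)=\big(h_\ell(z_j)O_{jk}B(z_k)\big)_k,\qquad\beta(y)=\big(z'_kA(z'_k)\big)_k .$$
Their norm conditions follow from $\operatorname{tr}(O^2)\le1$ and $\|z'\|=1$.

For $R_3$, use
$$\langle j,k,O_{jk}|(E_O-E_{O'})|j,k,0\rangle=\mathbf 1\{O_{jk}\ne O'_{jk}\}.$$
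Expand $u_j$ by the second part of (S7) and $v_k$ by the first. Each of the $O(L^2)$ terms is then represented by an $x$-vector with entries bounded by $|O_{jk}|$ and a $y$-vector with entries bounded by $(t+|z'_j|)|z'_k|$. Therefore $\mathsf C(R_3)=O(L^2(1+t\sqrt d))$.

Combining the three bounds,
$$\mathsf C\big(G_\mu\cdot(f(x)-f(y))\big)=O\Big(L^2\big(\mu^{-1/2}+\sqrt{d/K}\big)\Big). \tag{S8}$$

**Step 4: deciding a threshold.** For a threshold $f_0$, let $X=\{f\ge f_0+\epsilon/2\}$ and $Y=\{f\le f_0-\epsilon/2\}$. On $X\times Y$, the kernel
$$\frac1{f(x)-f(y)}=\int_0^\infty e^{-(f(x)-f_0)s}\,e^{-(f_0-f(y))s}\,ds$$
has $\gamma_2\le1/\epsilon$. Writing $\mathbf 1=(1-G_\mu)+G_\mu$ and using Lemma S5 and (S8), we find
$$\mathsf C(\mathbf 1)=O\Big(K\sqrt\mu+\frac{L^2}\epsilon\big(\mu^{-1/2}+\sqrt{d/K}\big)\Big).$$

Choose $K=\max(\sqrt{d/\epsilon},1/\epsilon)$ and $\mu=1/(\epsilon K)$. The bound becomes $O(L^2(d^{1/4}\epsilon^{-3/4}+\epsilon^{-1}))$. The Fact gives a threshold test of this cost. Binary search over $f_0$, with error reduction, gives the estimate.

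### C. Lower bound

The bound $\Omega(1/\epsilon)$ holds already for $O=|0\rangle\langle0|$. Rotations by $\pi/4\pm2\epsilon$ are $O(\epsilon)$ apart in operator norm, while their expectations differ by more than $2\epsilon$. This settles the case $\epsilon d=O(1)$.

Otherwise, let $B=\lfloor1/(10\epsilon)\rfloor$ and $d_0=\lfloor d/(2B)\rfloor$. Take the finite sets $X,Y$ from the Remark in Sec. II, in dimension $d_0$. Let $W_x$ be the direct sum of the circuit and the amplitude oracle. The Fact provides a feasible matrix $\Gamma$ with $\|\Gamma\|=\Omega((d_0/\log d)^{1/4})$.

Consider $B$ inputs presented by $\bigoplus_iW_{x_i}$. Let $\hat\Gamma$ be the Hermitian matrix on $X\cup Y$ with off-diagonal blocks $\Gamma$ and $\Gamma^\dagger$. It obeys the same norm constraint, because $(W_x-W_y)^\dagger=-W_x^\dagger(W_x-W_y)W_y^\dagger$. As in the usual direct-sum argument, put
$$\Gamma_B=\sum_{i=1}^BI^{\otimes(i-1)}\otimes\hat\Gamma\otimes I^{\otimes(B-i)} .$$
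This matrix has norm $B\|\Gamma\|$. It connects only tuples whose numbers of $X$-inputs have opposite parity. It is feasible, because only its $i$th term survives multiplication by the $i$th block of the oracle difference. By the Fact, computing this parity has cost $\Omega(B\|\Gamma\|)$.

Add $B$ known pairs $\psi_i=\phi_i=|0\rangle$, and set
$$\psi=\frac1{\sqrt{2B}}\sum_{i=1}^{2B}|i\rangle\psi_i,\qquad\phi=\frac1{\sqrt{2B}}\sum_{i=1}^{2B}|i\rangle\phi_i,\qquad O=|\phi\rangle\langle\phi| .$$
A call or query for this real instance takes $O(1)$ uses of $\bigoplus_iW_{x_i}$ or its inverse. If $k$ of the inputs lie in $X$, then
$$\langle\psi|O|\psi\rangle=\Big(\frac{B+\omega k}{2B}\Big)^2 .$$
Consecutive values differ by at least $\omega/(2B)>2\epsilon$, so an estimate determines $k$ and its parity. The cost is therefore
$$\Omega\big(B(d_0/\log d)^{1/4}\big)=\Omega\big(d^{1/4}\epsilon^{-3/4}/\log^{1/4}d\big).$$
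This proves Theorem 3. ∎

## IV. Proof of Corollary 1: observables given by Pauli coefficients

Let $r=\lfloor n/2\rfloor$, and take the typical instances of Sec. II in dimension $2^r$ with $\delta=1/10$. Let $O^\circ$ be $|\phi\rangle\langle\phi|$ with its diagonal erased. This changes the expectation by $\sum_j\phi_j^2\psi_j^2=O(\zeta^2)$, because $\phi_j^2\le1/K$ for $j\ne j^*$ and $\psi_{j^*}=O(\zeta)$. An estimate with error $1/4$ therefore still separates the two cases.

Identify the indices with $\mathbb F_{2^r}$, and embed the state, circuit and observable in $2r$ qubits through $j\mapsto(j,j^3)$. If $n$ is odd, tensor the state and observable with $|0\rangle\langle0|$.

For $j\ne k$, the identity
$$j^3+k^3=(j+k)^3+jk(j+k)$$
shows that $(j+k,\,j^3+k^3)$ determines $jk$, and hence the pair $\{j,k\}$. The coefficient of a Pauli operator $X^aZ^b$ involves only matrix entries whose row and column indices differ by $a$. Each coefficient is therefore zero or a known multiple of one known entry of the symmetric matrix $O^\circ$.

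A Pauli query thus costs $O(1)$ amplitude queries. The bounds of Sec. II in dimension $2^r$ give $\tilde\Omega(2^{r/3})$ in the copy model and $\tilde\Omega(2^{r/4})$ in the circuit model. ∎
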